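\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\title{The Speed Limit of Speculative Decoding:\\ A Short Proof via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speculative decoding lets a language model emit several tokens per call by checking a tree of $P$ guesses at once. Pankratov and Alistarh proved that the expected number of tokens per call is at most $(\mu+\mu_{(2)})\ln(P)/\mu^2+O(1)$, with an explicit additive term, where $\mu$ and $\mu_{(2)}$ are the first two moments of the surprisal of a token. Their argument uses branching random walks and Lorden's inequality from renewal theory. We give an elementary proof whose core is a three-line induction on the draft tree. Under the same assumptions, it yields the stronger bound $\kappa\ln(1+\mu P)/\ln(1+\mu\kappa)$, where $\kappa=\mu_{(2)}/\mu^2$, for every $P\ge1$. The original inequality follows with its exact constants.
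\end{abstract}

\section{Introduction}

In speculative decoding~\citep{leviathan,chen}, a cheap \textbf{drafter} $M_q$ proposes a tree of continuations, and an expensive \textbf{verifier} $M_p$ checks up to $P$ of its nodes in one call. The gain is measured by the number $X$ of tokens that this call produces.

\citet{pa} determined how fast $\E[X]$ can grow with $P$ when the next-token distributions of $M_p$ are i.i.d.\ across prefixes. Let $\mu$ be their expected entropy and $\mu_{(2)}$ their expected second log-moment. The main result of that paper, its Theorem~1, says that for $P\ge1+\mu_{(2)}/\mu^2$ every deterministic drafter satisfies
\begin{equation}\label{eq:pa}
\E[X]\le a\ln\Big(\frac{P-b}{a}\Big)+a+b,
\qquad a=\frac{\mu+\mu_{(2)}}{\mu^2},\quad b=1-\frac1\mu .
\end{equation}
The proof counts, for every threshold, the prefixes whose probability exceeds it. The Many-to-One Lemma turns the expected count into an integral against a renewal measure. This integral is estimated through the overshoot inequality of \citet{lorden}, and the estimate is then integrated over all thresholds.

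\medskip
\noindent\textbf{Contributions.} We show that this count can be skipped. Using finite sums and Jensen's inequality, we prove that for every $P\ge1$,
\begin{equation}\label{eq:new}
\E[X]\le\kappa\,\frac{\ln(1+\mu P)}{\ln(1+\mu\kappa)},
\qquad \kappa=\frac{\mu_{(2)}}{\mu^2},
\end{equation}
and we deduce \eqref{eq:pa} from it (Theorem~\ref{th:main}).

The proof makes one change to the classical entropy bound for parsing trees. Let a token have probability $\beta$ and surprisal $\xi=\ln(1/\beta)$. The classical argument gives this token the weight $1/\beta=e^{\xi}$. The mean weight is then the number of possible tokens, so the vocabulary size enters the bound. We use the smaller weight $1+\xi$, whose mean is one plus the entropy. This gives
\[
\E[\ln(1+\xi)]\cdot\E[X]\le\ln(1+\mu P),
\]
and convexity bounds the first factor from below in terms of $\mu$ and $\mu_{(2)}$.

The whole proof is in Section~\ref{sec:bounds}. As a by-product, Section~\ref{sec:limit} recovers the asymptotic rate $\ln(P)/\mu$ of Pankratov and Alistarh without their non-arithmetic assumption.

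\section{Related Work}

\paragraph{Speculative Decoding.}
The method is due to \citet{leviathan} and \citet{chen}, following \citet{stern}. \citet{miao} extended it to trees of drafts. The rule of drafting the most probable prefixes appears in EAGLE-2~\citep{eagle2}, and its optimality is proved by, among others, \citet{kobus} and \citet{pa}. We reprove this in Lemma~\ref{lem:tree}, adding an independence property that our argument needs.

\paragraph{Theoretical Analysis of Speculative Decoding.}
The model and the bound \eqref{eq:pa} belong to \citet{pa}, and theirs is the only earlier proof of \eqref{eq:pa} that we know. The closest work in method is that of \citet[Theorem~4.1]{kobus}. They relate draft trees to Tunstall codes and bound the expected yield of $k$ drafted tokens by $(\log|\V|+\log(k+1))/H$, where $\V$ is the vocabulary and $H$ is the entropy of an acceptance distribution. Because it depends on $|\V|$, a bound of this form does not imply \eqref{eq:pa}. \citet{pan} obtains the first-order rate for imperfect drafters on dependent text. The finite-budget bound in Theorem~1(ii) of that paper concerns distributions that do not vary with the prefix, and it again uses Lorden's inequality.

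\paragraph{Parsing Trees.}
Trees made of the most probable prefixes go back to \citet{tunstall}, and \citet{janson} analyzes them by renewal theory. The classical bound on their mean depth combines two facts. The entropy of the leaves is a weighted sum of the entropies at the inner nodes (the leaf entropy lemma; see \citealp{bocherer}), and it is at most the logarithm of the number of leaves. Lemma~\ref{lem:main} is a reweighted form of this argument. Our contribution is the weight $1+\xi$, together with the observation that it suffices for \eqref{eq:pa}.

\section{Model}

We work in the model of \citet{pa}. The vocabulary $\V$ is finite, the capacity $P$ is a positive integer, and logarithms are natural.

\begin{definition}[Token Tree]
The nodes of the token tree $\U$ are the finite continuations of the current prefix, and the root $r$ is the empty continuation. Each node $v$ carries the next-token distribution $\beta^v=(\beta_u)_{u\in C(v)}$ of $M_p$, where $C(v)$ is the set of children of $v$. We write $\pi(v)$ for the product of the weights $\beta_u$ along the path from $r$ to $v$, with $\pi(r)=1$.
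\end{definition}

\begin{definition}[Draft Tree]
A \emph{subtree} is a finite, possibly empty, set of nodes that contains every ancestor of each of its members. A \emph{draft tree} is a nonempty subtree with at most $P$ nodes.
\end{definition}

\subsection{Timing Model}

An iteration costs one call to $M_p$, of fixed latency, and drafting is free. The drafter picks a draft tree $\T$ and may use all of $\U$ to do so. The verifier samples a path from $r$, moving from each node $v$ to a child drawn from $\beta^v$. It outputs the tokens of this path up to and including the first one outside $\T$. Thus $X$ equals the number of nodes of $\T$ on the path, counting the root. The path visits $v$ with probability $\pi(v)$, so
\begin{equation}\label{eq:yield}
\E[X\mid\U]=\sum_{v\in\T}\pi(v).
\end{equation}

\subsection{The Bounds for Deterministic Drafting}\label{sec:bounds}

\begin{assumption}[I.i.d.\ Distributions]\label{as:iid}
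The random probability vectors $\beta^v$, $v\in\U$, are independent and have a common law. With positive probability, $\beta^r$ is not a point mass.
\end{assumption}

Let $\xi_u=\ln(1/\beta_u)$ be the surprisal of $u$, with $\xi_u=0$ if $\beta_u=0$. Let $\xi$ be the surprisal of the first token that the verifier samples. The two parameters of the model are
\[
\mu=\E[\xi]=\E\sum_{u\in C(r)}\beta_u\xi_u,
\qquad
\mu_{(2)}=\E[\xi^2]=\E\sum_{u\in C(r)}\beta_u\xi_u^2 .
\]
They are positive by Assumption~\ref{as:iid}, and finite because $\V$ is finite.

\paragraph{Optimal drafting strategy.}
An optimal drafter can decide whether to include a node without looking at the distribution that the node carries.

\begin{lemma}\label{lem:tree}
There is a draft tree $\T^*$ with $P$ nodes that maximizes \eqref{eq:yield} for every $\U$, such that for each node $v$ the pair $(\mathbf 1\{v\in\T^*\},\pi(v))$ is independent of $\beta^v$.
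\end{lemma}

\begin{proof}
All draft trees lie in the finite set of nodes of depth at most $P$. List this set by decreasing $\pi$, breaking ties by smaller depth and then lexicographically. Let $\T^*$ consist of the first $P$ nodes. Every node precedes its proper descendants, so $\T^*$ is a draft tree, and it maximizes \eqref{eq:yield}.

Changing $\beta^v$ changes $\pi$ only at proper descendants of $v$, and these stay behind $v$ in the list. Hence $\pi(v)$ and $\mathbf 1\{v\in\T^*\}$ are functions of $(\beta^w)_{w\ne v}$, which is independent of $\beta^v$.
\end{proof}

\paragraph{An entropy inequality for trees.}
For each node $v$, put
\[
H_v=\sum_{u\in C(v)}\beta_u\,\xi_u,
\qquad
G_v=\sum_{u\in C(v)}\beta_u\ln(1+\xi_u).
\]
The next lemma is deterministic.

\begin{lemma}\label{lem:main}
For every token tree and every subtree $\T$,
\[
\sum_{v\in\T}\pi(v)\,G_v\le\ln\Big(1+\sum_{v\in\T}H_v\Big).
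\]
\end{lemma}

\begin{proof}
We use induction on $|\T|$. Both sides vanish if $\T$ is empty. Otherwise, $\T\setminus\{r\}$ splits into branches, one for each $u\in C(r)$, some possibly empty. Let $B_u$ be the sum of $H_v$ over the branch at $u$. Apply the induction hypothesis to each branch, taking $u$ as the root, and then use the concavity of $\ln$:
\begin{align*}
\sum_{v\in\T}\pi(v)\,G_v
&\le\sum_{u\in C(r)}\beta_u\big(\ln(1+\xi_u)+\ln(1+B_u)\big)\\
&\le\ln\sum_{u\in C(r)}\beta_u(1+\xi_u)(1+B_u)\\
&\le\ln\Big(1+H_r+\sum_{u\in C(r)}B_u\Big).
\end{align*}
The last step holds because $\sum_u\beta_u(1+\xi_u)=1+H_r$ and $\beta_u(1+\xi_u)\le\beta_ue^{\xi_u}\le1$.
\end{proof}

\paragraph{The bound on $\E[X]$.}
It remains to average Lemma~\ref{lem:main} over $\U$.

\begin{theorem}[Bound on Speculative Generation]\label{th:main}
Let $\kappa=\mu_{(2)}/\mu^2$, $a=(\mu+\mu_{(2)})/\mu^2$ and $b=1-1/\mu$. Under Assumption~\ref{as:iid}, every deterministic drafter satisfies, for all $P\ge1$,
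\[
\E[X]\le\kappa\,\frac{\ln(1+\mu P)}{\ln(1+\mu\kappa)} .
\]
In particular, for $P\ge1+\kappa$,
\[
\E[X]\le a\ln\Big(\frac{P-b}{a}\Big)+a+b=\frac{\mu+\mu_{(2)}}{\mu^2}\ln P+O(1).
\]
\end{theorem}

\begin{proof}
We may assume that the drafter uses $\T^*$. The quantities $G_v$ and $H_v$ depend only on $\beta^v$, and their means are $\E[\ln(1+\xi)]$ and $\mu$. By Lemma~\ref{lem:tree}, applied to each term, and by \eqref{eq:yield},
\[
\E\sum_{v\in\T^*}\pi(v)G_v=\E[\ln(1+\xi)]\cdot\E[X],
\qquad
\E\sum_{v\in\T^*}H_v=\mu P .
\]
So Lemma~\ref{lem:main} and the concavity of $\ln$ give
\begin{equation}\label{eq:key}
\E[\ln(1+\xi)]\cdot\E[X]\le\ln(1+\mu P).
\end{equation}
The function $\phi(x)=\int_0^1(1+sx)^{-1}ds$ is convex on $[0,\infty)$, and $x\phi(x)=\ln(1+x)$. Jensen's inequality for the probability measure with density $\xi/\mu$ yields
\[
\E[\ln(1+\xi)]=\mu\,\E\Big[\frac{\xi}{\mu}\,\phi(\xi)\Big]
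\ge\mu\,\phi\Big(\frac{\mu_{(2)}}{\mu}\Big)=\frac{\ln(1+\mu\kappa)}{\kappa}.
\]
With \eqref{eq:key}, this proves the first bound.

For the second, note that $1+\kappa=a+b$, so $P-b\ge a$. Also $1+\mu\kappa=\mu a$, so $\ln(1+\mu\kappa)\ge\mu\kappa/(1+\mu\kappa)=\kappa/a$. Subtracting $\kappa$ from the first bound, we get
\[
\E[X]-\kappa
\le\frac{\kappa}{\ln(1+\mu\kappa)}\,\ln\frac{1+\mu P}{1+\mu\kappa}
\le a\ln\frac{P-b+1}{a}
\le a\ln\frac{P-b}{a}+1 ,
\]
where the last step uses $\ln\big(1+\frac1{P-b}\big)\le\frac1{P-b}\le\frac1a$. Since $\kappa+1=a+b$, this is the second bound.
\end{proof}

\subsection{The Limit Bounds}\label{sec:limit}

The proof of the main theorem is now complete. In this section we fix the law of $\beta^r$, let $P\to\infty$, and show that the same two lemmas determine the leading term of $\E[X]$. The drafter uses $\T^*$ throughout.

\paragraph{Upper bound.}
The proof of Lemma~\ref{lem:main} uses only that $\xi_u\ge0$ and $\beta_u(1+\xi_u)\le1$. Both properties still hold if $\xi_u$ is replaced by $e^{\xi_u}-1$. Since $\E[e^{\xi}]\le|\V|$, inequality \eqref{eq:key} then becomes
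\begin{equation}\label{eq:tunstall}
\mu\,\E[X]\le\ln\big(1+(|\V|-1)P\big).
\end{equation}
This is the classical Tunstall bound used by \citet{kobus}, here for a random token tree.

\paragraph{Lower bound.}
Let $F$ be the set of nodes outside $\T^*$ whose parent is in $\T^*$, and put $m=\sum_{v\in\T^*}\pi(v)$. The sampled path meets $F$ exactly once, so $\sum_{w\in F}\pi(w)=1$. Each $w\in F$ comes after all of $\T^*$ in the list of Lemma~\ref{lem:tree}, so $\pi(w)\le m/P$.

Let $h(x)=x\ln(1/x)$, with $h(0)=0$. Then $\pi(v)H_v=\big(\sum_{u\in C(v)}h(\pi(u))\big)-h(\pi(v))$. The sum over $\T^*$ telescopes and gives
\[
\sum_{v\in\T^*}\pi(v)H_v=\sum_{w\in F}h(\pi(w))\ge\ln\frac Pm .
\]
Take expectations, using Lemma~\ref{lem:tree} on the left and Jensen's inequality on the right. This gives $\mu\,\E[X]\ge\ln P-\ln\E[X]$. Bounding $\ln\E[X]$ by \eqref{eq:tunstall}, we obtain the following.

\begin{corollary}\label{cor:limit}
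Under Assumption~\ref{as:iid}, as $P\to\infty$ the optimal drafter satisfies
\[
\frac{\ln P-\ln\ln P}{\mu}-O(1)\le\E[X]\le\frac{\ln P}{\mu}+O(1).
\]
\end{corollary}

\section{Numerical Comparison}

Table~\ref{tab:bounds} evaluates both bounds at the mean parameters reported in Table~1 of \citet{pa}, with their speculation size $P=60$. We ran no new experiments.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\E[X]$ at $P=60$.}
\label{tab:bounds}
\begin{tabular}{lcccc}
\toprule
Model & $\mu$ & $\mu_{(2)}$ & Bound \eqref{eq:pa} & Bound \eqref{eq:new}\\
\midrule
Llama 3.1 8B Instruct & 0.683 & 2.960 & 23.3 & 14.2\\
Llama 3.3 70B Instruct & 0.153 & 0.29 & 36.9 & 27.0\\
DeepSeek R1 Distill Llama 8B & 0.554 & 1.556 & 21.1 & 13.4\\
Qwen3 8B & 0.319 & 0.697 & 26.1 & 17.8\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The obstacle to a bound that is free of $|\V|$ is the token on which the path leaves the draft tree, since its surprisal can be far larger than a typical one. The renewal proof meets this token as an overshoot and controls it by Lorden's inequality. In our proof it needs no separate treatment. The weight $1+\xi$ grows slowly enough that all the children of a node, however unlikely, add only the entropy of that node to the right side of Lemma~\ref{lem:main}.

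The argument also shows where each hypothesis is used. Lemma~\ref{lem:main} holds for any language model. The i.i.d.\ assumption serves only to factor two expectations, as in the usual proof of Wald's identity. The second moment enters after \eqref{eq:key}, in an estimate about a single token.

\section{Limitations}

We keep the idealizations of \citet{pa}: i.i.d.\ next-token distributions, constant verifier latency and free drafting. Real text does not satisfy the first of these, so Table~\ref{tab:bounds} compares two formulas and does not predict measured speedups. Like the original theorem, Theorem~\ref{th:main} concerns one iteration on a token tree with the stated law. It does not cover schemes that couple the verifier's sample to a randomly sampled draft, because \eqref{eq:yield} can fail for them. We do not revisit the bounds of Pankratov and Alistarh for drafters with imperfect knowledge.

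\section{LLM Use}

This paper, including its proofs, was written by a language model.

\end{document}
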